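# A Short Proof of Fisher Consistency for Multicategory Coherence Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The coherence function of Zhang, Jordan, Li and Yeung (2009) is a smooth version of the multicategory hinge loss. Their main theorem says that its conditional risk has a unique minimizer, which preserves the order of the class probabilities and determines them by an explicit formula. In this paper, we give a shorter proof of the whole theorem, for any number of classes and any temperature. In softmax coordinates the risk is a sum of functions of one variable, and a single scalar derivative gives the probability formula. The ordering and the uniqueness both follow from that formula, so neither a Hessian nor convexity is needed. The same argument shows that the loss remains calibrated when some classes have probability zero.

## 1 Introduction

A margin-based classifier is trained with a surrogate for the 0-1 loss. A basic requirement on the surrogate is Fisher consistency: minimizing its conditional risk should identify the most probable class (Zhang, 2004; Zou et al., 2008). With three or more classes, the hinge loss of Crammer and Singer (2001) can fail this requirement.

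Zhang et al. (2009) smoothed that loss at a temperature $T>0$ and called the result the *coherence function*. Their Theorem 1 shows that the smoothing restores consistency and allows the class probabilities to be recovered. Their proof works directly with the class scores. Since every term of the risk involves every score, it passes through a coupled system of stationarity equations and a full Hessian matrix.

Our aim is to prove the same theorem without these computations. We use one identity, which rewrites both the loss and the probability formula in softmax coordinates. The formula then says precisely that the partial derivatives of the risk are equal. Beyond algebra, the proof uses only compactness and the vanishing of a derivative at an interior minimum.

Section 2 fixes the notation and reviews earlier analyses. Section 3 introduces the coordinates and states the results. Section 4 compares our proof with the original, and Section 5 concludes. The proofs are completed in the appendices.

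## 2 Problem Formulation

Consider a problem with $m\ge2$ classes, and let $P_c$ be the probability of class $c$ at an input $\mathbf x$. The input is fixed throughout and omitted from the notation. We write $\mathbb I_{[\cdot]}$ for the indicator of a condition.

### 2.1 Multicategory Margins

A margin vector is an element of $\mathcal G=\{\mathbf g\in\mathbb R^m:\sum_j g_j=0\}$, and it predicts a class with the largest score $g_j$. For $T>0$, the coherence function and its conditional risk are

$$
\mathcal C(\mathbf g,c)=T\log\Big[1+\sum_{l\ne c}\exp\frac{1+g_l-g_c}{T}\Big],
\qquad
\mathcal R(\mathbf g)=\sum_{c=1}^m P_c\,\mathcal C(\mathbf g,c). \tag{1}
$$

**Definition 1** *The loss is* Fisher consistent *at $(P_1,\dots,P_m)$ if $\mathcal R$ has exactly one minimizer $\hat{\mathbf g}\in\mathcal G$ and $\operatorname{argmax}_c\hat g_c=\operatorname{argmax}_cP_c$.*

When some $P_c$ vanishes, a minimizer need not exist. The following notion covers that case (Zhang, 2004; Wang and Scott, 2023).

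**Definition 2** *The loss is* classification calibrated *if, for every probability vector and every $i$ with $P_i<\max_cP_c$, the infimum of $\mathcal R$ over $\{\mathbf g\in\mathcal G:g_i=\max_cg_c\}$ exceeds its infimum over $\mathcal G$.*

### 2.2 Consistency of Multicategory Losses

Zhang et al. (2009) differentiated a Lagrangian for (1) twice and proved that the Hessian is positive definite on $\mathcal G$. They then solved the stationarity equations for the ratios $P_c/P_k$ and obtained the ordering by a factorization. Zhang et al. (2012) gave the minimizer in closed form for $m=2$. A later multicategory treatment is Zhang et al. (2014), whose text we have not been able to consult.

Zhu et al. (2023) proved rank preservation for a family of losses containing (1), up to an additive constant. Wang and Scott (2023) proved calibration for a broad class of Gamma-Phi losses, also containing (1), and handled zero probabilities by analyzing divergent sequences of scores. These results apply to more losses, but their statements do not include the probability formula.

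Our argument borrows three ideas from elsewhere. Wang et al. (2020, Eq. (7)) wrote margin-based softmax losses as functions of the ordinary softmax probability, in order to design losses for face recognition. Our expression for $\mathcal C$ in (3) is an instance of their identity. Charoenphakdee et al. (2021) recovered class probabilities from the minimizer of the focal risk on the simplex, by a formula analogous to (6). Finally, comparing the extreme ratios of two solutions is a classical way to prove uniqueness in matrix scaling (Sinkhorn, 1964; see Idel, 2016, for a survey). We know of no earlier proof of the coherence theorem along these lines.

## 3 Coherence Functions on the Simplex

### 3.1 Definition

Let $\Delta=\{\mathbf p\in\mathbb R^m:p_c>0,\ \sum_cp_c=1\}$, and put

$$
Z=\sum_{l=1}^m e^{g_l/T},\qquad p_c=\frac{e^{g_c/T}}{Z},\qquad \theta=1-e^{-1/T}\in(0,1).
$$

The map $\mathbf g\mapsto\mathbf p$ preserves the order of the coordinates. It is a bijection from $\mathcal G$ to $\Delta$, with inverse $g_c=T(\log p_c-\frac1m\sum_l\log p_l)$. Since $1-\theta p_c=e^{-1/T}p_c+\sum_{l\ne c}p_l$, we have

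$$
\sum_{l=1}^m\exp\frac{1+g_l-\mathbb I_{[l=c]}}{T}=e^{1/T}Z\,(1-\theta p_c). \tag{2}
$$

*Dividing* (2) by $e^{g_c/T}=Zp_c$ gives the bracket in (1). Hence

$$
\mathcal C(\mathbf g,c)=\ell(p_c),\qquad\text{where }\ \ell(t)=1+T\log\Big(\frac1t-\theta\Big). \tag{3}
$$

*Multiplying* (2) by the same quantity gives

$$
\sum_{l=1}^m\exp\frac{1+g_l+g_c-\mathbb I_{[l=c]}}{T}=e^{1/T}Z^2f(p_c),\qquad\text{where }\ f(t)=t(1-\theta t). \tag{4}
$$

On $(0,1]$ the function $f$ is positive, and the two functions are related by $\ell'=-T/f$.

### 3.2 Properties

We can now state the main theorem of Zhang et al. (2009). Their statement prints "argmax", a misprint for the minimization used in their definition of consistency and in their proof.

**Theorem 1** *Let $T>0$, and suppose that $P_1,\dots,P_m$ are positive. Then $\mathcal R$ has exactly one minimizer $\hat{\mathbf g}$ in $\mathcal G$. It satisfies $\hat g_i<\hat g_j$ whenever $P_i<P_j$, and for every $c$,*

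$$
P_c=\frac{\sum_{l=1}^m\exp\frac{1+\hat g_l+\hat g_c-\mathbb I_{[l=c]}}{T}}{\sum_{j=1}^m\sum_{l=1}^m\exp\frac{1+\hat g_l+\hat g_j-\mathbb I_{[l=j]}}{T}}. \tag{5}
$$

Section 3.1 and Appendix A together form the entire proof. It also shows that equal probabilities receive equal scores, so Definition 1 holds even with ties. Moreover, no other vector of $\mathcal G$ satisfies (5).

Passing to the closed simplex allows some of the $P_c$ to vanish.

**Theorem 2** *Let $T>0$, and let $(P_1,\dots,P_m)$ be any probability vector. If $P_i<P_j$, then*

$$
\inf\{\mathcal R(\mathbf g):\mathbf g\in\mathcal G,\ g_i\ge g_j\}>\inf\{\mathcal R(\mathbf g):\mathbf g\in\mathcal G\}.
$$

Taking $j$ to be a most probable class recovers the coherence case of the theorem of Wang and Scott (2023).

**Corollary 1** *The coherence function is classification calibrated for every $T>0$.*

## 4 Comparison of the Proofs

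Table 1 compares our argument with that of Zhang et al. (2009), which is the only earlier proof of all of Theorem 1 that we have seen.

Table 1: Steps in the two proofs of Theorem 1.

| Claim | Zhang et al. (2009) | This paper |
|---|---|---|
| Existence | Asserted after the Hessian computation | The risk tends to infinity at the boundary of $\Delta$ |
| Formula (5) | Compute the coupled gradient, show that the multiplier vanishes, and solve for $P_c/P_k$ | The scalar derivative $\ell'=-T/f$ |
| Ordering | Factor a difference of exponential sums | The same factorization, now of a quadratic |
| Uniqueness | Compute mixed and pure second derivatives, assemble the Hessian, and prove it definite on $\mathcal G$ | Compare the smallest and largest ratios of two solutions |

One could shorten the original proof by quoting the strict convexity of log-sum-exp on $\mathcal G$. The coupled equations would still have to be derived and solved. Existence would also need its own argument, since a strictly convex function need not attain its infimum. The change of variables makes both steps immediate.

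The uniqueness step in Appendix A cannot be replaced by convexity of the individual terms $\ell(p_c)$. For $T<1/\log2$, which includes the standard choice $T=1$, we have $\theta>1/2$. Then $f$ is not monotone on $(0,1)$ and $\ell$ is not convex. The comparison of ratios works at every temperature.

## 5 Conclusion

We have reproved the consistency theorem for coherence functions by moving the risk to the simplex. There, the probability formula is the first-order condition for a sum of functions of one variable, and it implies both the ordering and the uniqueness. Calibration follows by applying the same reasoning to a face of the simplex.

## A Proof of Theorem 1

By (3), minimizing $\mathcal R$ over $\mathcal G$ is the same as minimizing $F(\mathbf p)=\sum_cP_c\,\ell(p_c)$ over $\Delta$.

*Existence.* The function $\ell$ is continuous and nonnegative on $(0,1]$, and $\ell(t)\to\infty$ as $t\to0$. Since every $P_c$ is positive, the sublevel sets of $F$ in $\Delta$ are compact. So $F$ has a minimizer.

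*Formula.* Let $\mathbf p$ be any minimizer. The derivative of $F$ vanishes along each direction that moves mass from one coordinate to another. Hence the partial derivatives $-TP_c/f(p_c)$ are all equal. That is, for some $\lambda>0$,

$$
P_c=\lambda f(p_c),\qquad c=1,\dots,m. \tag{6}
$$

Summing over $c$ gives $\lambda=1/\sum_jf(p_j)$. By (4), equation (6) is therefore (5).

*Ordering.* For $i\ne j$, equation (6) gives

$$
P_j-P_i=\lambda\,(p_j-p_i)\,\big[1-\theta(p_i+p_j)\big]. \tag{7}
$$

The bracket is at least $1-\theta>0$. Thus $P_j-P_i$ has the same sign as $p_j-p_i$, and hence as $\hat g_j-\hat g_i$.

*Uniqueness.* Suppose that $\mathbf q\in\Delta$ differs from $\mathbf p$ and also satisfies (6), possibly with another $\lambda$. Then $f(q_c)/f(p_c)$ does not depend on $c$. Let $a=q_i/p_i$ and $b=q_j/p_j$ be the smallest and largest of the ratios $q_l/p_l$. Both vectors sum to one, so $a<b$. For each $c$,

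$$
\frac{1-\theta q_c}{1-\theta p_c}=\frac{(1-\theta)q_c+\sum_{l\ne c}q_l}{(1-\theta)p_c+\sum_{l\ne c}p_l}
$$

is an average of all the ratios $q_l/p_l$ with positive weights, so it lies strictly between $a$ and $b$. Multiplying it by $q_c/p_c$, for $c=i$ and for $c=j$, gives

$$
\frac{f(q_i)}{f(p_i)}<ab<\frac{f(q_j)}{f(p_j)},
$$

a contradiction. ∎

## B Proof of Theorem 2

Let $S=\{c:P_c>0\}$ and set $\ell(0)=\infty$. Then $F(\mathbf p)=\sum_{c\in S}P_c\,\ell(p_c)$ is a continuous map from the closed simplex $\bar\Delta$ to $[0,\infty]$. Since $\Delta$ is dense in $\bar\Delta$, the minimum of $F$ equals $\inf_{\mathcal G}\mathcal R$, which is finite.

Let $\mathbf p$ minimize $F$ on $\bar\Delta$. Finiteness forces $p_c>0$ for $c\in S$. Also $p_c=0$ for $c\notin S$, because $\ell$ is strictly decreasing and moving mass into $S$ would lower $F$. As in Appendix A, the partial derivatives indexed by $S$ are equal, so (6) holds on $S$. Outside $S$, both sides of (6) vanish. Thus (7) holds, and $p_i<p_j$.

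The compact set $\{\mathbf p\in\bar\Delta:p_i\ge p_j\}$ therefore contains no minimizer of $F$, so the minimum of $F$ on this set exceeds $\inf_{\mathcal G}\mathcal R$. Every $\mathbf g\in\mathcal G$ with $g_i\ge g_j$ maps into this set, which proves the theorem. ∎
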